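# Minimax Quantile Inference under Local Differential Privacy for Every Interaction Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private quantile algorithms are often run as parallel chains, so that a user's query can depend on only a few of the earlier messages. We determine what such restrictions cost. For every directed acyclic graph specifying who may see whose message, we find the minimax error of quantile estimation, up to constants that do not depend on the graph. The rate is given by a deterministic recursion and is attained with three private bits per user. We also give a necessary and sufficient condition on the graph for asymptotic efficiency. For $T$ users in $\kappa$ parallel chains, a fixed privacy level and a Lipschitz density, the minimax error is of order $\{1+\log_+(\kappa/\sqrt T)\}/\sqrt T$, and efficiency is possible exactly when $\kappa=o(\sqrt T)$. Finally, we find the optimal order of the radius of non-asymptotic confidence sequences when the number of chains grows with time.

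## 1 Introduction

Under local differential privacy (LDP), each user randomizes a record before it leaves the device [10]. The analyst must therefore decide what to ask before seeing the record. For a quantile, the best question is whether the record lies below the unknown quantile itself, so earlier answers are needed to formulate later questions. In a large deployment, however, users are served in parallel, in batches or with delays, and most earlier answers are unavailable when a question is posed.

Liu et al. [20] estimate a quantile by one sequential chain of stochastic gradient descent (SGD) with randomized response. Cai, Hu, Sun and Wu [5], building on [27], split the users into $\kappa$ chains that do not communicate. The dispersion across chains estimates the variance and yields asymptotic confidence sequences [24] whose radius follows the law of the iterated logarithm (LIL), as in the non-private theory [15]. Their results, and the extended version [6], assume a Lipschitz density and $\kappa\ll T^{1-1/(2a)}$ with a step-size exponent $a<1$. The number of chains thus stays below $\sqrt T$.

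A similar restriction is familiar for averaging in non-private distributed estimation [26]. There it disappears if the data are pooled. In [5] the analyst does receive every message. This raises the question of whether $\sqrt T$ is a limit of averaged SGD or of all private protocols.

Existing theory compares non-interactive, sequential and fully interactive protocols [4, 16], or counts rounds [14]. For quantiles on a finite domain, Aamand et al. [1] separate sequential from non-interactive protocols, using [11]. Liu, Chang and Hu [18] show that the root integrated squared error over all quantile levels has order $\log T/\sqrt T$, with or without interaction. These results do not cover parallel chains, in which there are many rounds but each user sees very little. We therefore study arbitrary interaction graphs, in the spirit of the graph oracle model of parallel optimization [25].

Our contributions are the following.

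(i) We determine the minimax rate for every interaction graph (Theorem 1). Every LDP protocol is matched, up to constants and at all vertices simultaneously, by a member of one explicit family. To our knowledge, this is the first such characterization for an LDP problem in which interaction affects the rate.

(ii) We characterize the graphs on which the asymptotic variance obtained in [5] is attainable (Theorem 2). For parallel chains and Lipschitz densities, the condition is $\kappa=o(\sqrt T)$. The exponent $1/2$ therefore cannot be improved by any mechanism or estimator.

(iii) We construct non-asymptotic confidence sequences for any growth of the number of chains, and prove that their radius has the optimal order (Theorem 3).

Section 2 describes the model and the protocol. Section 3 states the results, and Section 4 gives examples. All proofs are in the Appendix.

## 2 Methodologies

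Users $k=1,2,\dots$ hold independent observations $X_k$ with distribution function $F$ and density $f$. There may be $T$ users or an infinite stream. For a fixed $\tau\in(0,1)$, the target is the solution $\theta$ of $F(\theta)=\tau$. Write $[t]=\{1,\dots,t\}$ and $\log_+=\max(\log,0)$.

**Definition 1 (Schedule).** *A schedule is a deterministic family of sets $A_k\subset[k-1]$, the ancestors of user $k$, such that $i\in A_k$ implies $A_i\subset A_k$. A finite set $S$ of users is closed if $A_k\subset S$ for every $k\in S$.*

Equivalently, $A_k$ is the ancestor set in a directed acyclic graph along which messages can be forwarded. Every $A_k$ and every $[t]$ is closed. For parallel chains, $A_k$ consists of the earlier users in the chain of $k$.

**Definition 2 (Protocol).** *Let $U$ be public randomness, independent of the data, and write $Z_S=(U,(Z_k)_{k\in S})$. In an $\epsilon$-LDP protocol, user $k$ sends one message $Z_k$ in a standard Borel space, drawn with fresh randomness from a kernel $Q_k(\cdot\mid X_k,Z_{A_k})$. The kernels satisfy $Q_k(E\mid x,z)\le e^\epsilon Q_k(E\mid x',z)$ for all $E,x,x',z$.*

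Let $\beta>0$ be the smoothness of $f$, and put $s=1+\beta$ and $d=\lfloor s\rfloor+1$.

**Definition 3 (Allocation).** *An allocation is an array $p_{kl}\ge0$, $l\ge1$, with $\sum_l p_{kl}\le1$ for each user $k$. For closed $S$, define recursively, with $1/0=\infty$,*

$$R(S)=1\wedge\min_{j\ge0}\Big\{\frac1{\epsilon^2N_S(j)}+\sum_{l>j}\frac1{\epsilon^2P_S(l)+4^{sl}}\Big\},\tag{1}$$

*where*

$$P_S(l)=\sum_{k\in S}p_{kl},\qquad N_S(j)=\#\{k\in S:\ell_k\ge j\},\qquad \ell_k=\max\{j\in\mathbb Z:R(A_k)\le4^{-j}\}.$$

The recursion starts from $R(\emptyset)=1$, and $R(S)$ is nonincreasing in $S$. It will turn out to be the squared error available from $Z_S$. The first term in (1) is the sampling error of the users who already know $\theta$ to within $2^{-j}$. Each finer resolution $2^{-l}$ must then either be measured, with variance $1/(\epsilon^2P_S(l))$, or be ignored, with squared bias $4^{-sl}$.

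Our protocol uses two kinds of reports. Randomized response with budget $\epsilon'$ keeps a sign with probability $e^{\epsilon'}/(1+e^{\epsilon'})$ and flips it otherwise. Dividing the output by $\tanh(\epsilon'/2)$ makes it unbiased.

* A *threshold report* at $q$ randomizes the sign $2\cdot\mathbf 1\{X\le q\}-1$. It gives an unbiased estimate of $F(q)$ of size $O(1/\epsilon')$.
* A *level-$l$ report* uses fresh public independent random signs $\sigma_m$, one for each cell $\mathcal C_{lm}=(m2^{-l},(m+1)2^{-l}]$, $m\in\mathbb Z$. The user randomizes the sign of the cell containing $X$. If $B$ is the debiased output, then $B\sum_m\alpha_m\sigma_m$ is unbiased for $\sum_m\alpha_m\mathbb P(X\in\mathcal C_{lm})$ and has sub-Gaussian norm $O(\|\alpha\|_2/\epsilon')$.

Level reports are a standard frequency oracle [3] applied to a dyadic hierarchy [8].

Let $F_l(x)$ be the value at $x$ of the polynomial of degree less than $d$ that interpolates $F$ at the points $(\lfloor2^lx\rfloor+i)2^{-l}$, $0\le i<d$. The interpolation weights are bounded and sum to one. Hence, for $q\in2^{-l}\mathbb Z$, a level-$l$ report estimates

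$$F_l(x)-F(q)\ \text{ with }\ \|\alpha\|_2^2\le C(1+2^l|x-q|),\qquad D_l(x):=F_l(x)-F_{l-1}(x)\ \text{ with }\ \|\alpha\|_2^2\le C.\tag{2}$$

**Algorithm 1 (Protocol and estimators for an allocation $p$).**

*User $k$* rounds $\widehat\theta_{A_k}$ down to $q_k\in2^{-\ell_k}\mathbb Z$ and sends three reports, each with budget $\epsilon/3$:

1. a threshold report at $q_k$;
2. a level-$\ell_k$ report;
3. a report at an independently and publicly drawn level, equal to $l$ with probability $p_{kl}$. With the remaining probability this report is omitted.

By (2), the first two reports give an estimate $\widehat G_k(x)$ of $F_{\ell_k}(x)$ for every $x$.

*For a closed set $S$*, put $\widehat\theta_S=1/2$ if $R(S)=1$. Otherwise let $j$ attain the minimum in (1), and let $\mathcal K=\{k\in S:\ell_k\ge j\}$. Call $l$ *active* if $\epsilon^2P_S(l)\ge4^{sl}$. For active $l$, let $\widehat D_l(x)$ be the sum of the estimates of $D_l(x)$ from the third reports in $S$ at level $l$, divided by $P_S(l)$. For other $l$, put $\widehat D_l=0$. Set

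$$\widehat F(x)=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\Big\{\widehat G_k(x)+\sum_{l>\ell_k}\widehat D_l(x)\Big\},\qquad\widehat\theta_S=\int_0^1\mathbf 1\{\widehat F(x)<\tau\}\,dx.\tag{3}$$

The protocol is $\epsilon$-LDP by composition. The integral in (3) is a monotone rearrangement [7]. It lets us avoid a uniform bound on $\widehat F-F$, which would cost an extra logarithmic factor.

## 3 Theoretical results

Let $\Delta_h^d$ be the $d$-th difference with step $h$. Fix $f_->0$ and $C_F>0$, and consider these conditions on a continuous $F$.

* (A1) $\theta\in[0,1]$ and $f(\theta)\ge f_-$.
* (A2) $|\Delta_h^dF(x)|\le C_Fh^s$ for all $x\in\mathbb R$ and $h>0$.
* (A2′) $f$ is $C_F$-Lipschitz. In this case we set $\beta=1$.

Let $\mathcal F_\beta$ be the class defined by (A1) and (A2). This is the usual Hölder class of densities for non-integer $\beta$, and the Zygmund class for integer $\beta$. Let $\mathcal F_{\rm Lip}$ be defined by (A1) and (A2′), a uniform version of the assumptions in [5]. Condition (A2′) implies (A2) with constant $2C_F$.

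We assume that the class is nondegenerate: it contains some $F^\circ$ with an everywhere positive density, a quantile in $(0,1)$, a density above $f_-$ at that quantile, and a smoothness constant below $C_F$. Constants $c,C>0$ depend only on the class and on an upper bound for $\epsilon$, unless stated otherwise. Let $\mathfrak M$ be the minimax root mean squared error over all protocols and estimators on a given schedule of $T$ users.

**Theorem 1.** *There is a prior $\Pi$ on $\mathcal F_\beta$ such that the following hold for every finite or infinite schedule.*

*(a) For every allocation, Algorithm 1 satisfies, for all closed $S$,*
$$\sup_{F\in\mathcal F_\beta}\mathbb E_F(\widehat\theta_S-\theta)^2\le C\,R(S).$$

*(b) For every $\epsilon$-LDP protocol there is an allocation such that, for all closed $S$, all estimators $\widetilde\theta(Z_S)$ and all $w>0$,*
$$\int\mathbb P_F(|\widetilde\theta-\theta|\le w)\,d\Pi(F)\le\frac{Cw}{\sqrt{R(S)}}.$$

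*In particular, $\mathfrak M^2\asymp\inf_pR([T])$.*

The difficulty is that what a user can reveal depends on what the ancestors have learned, through arbitrarily many generations. Losing a constant factor per generation would make the bounds useless. In both directions, we show that a constant $K$ for the ancestors gives a constant of order $K^{2/3}$ or $K^{1/2}$ for their descendants, so the losses do not accumulate.

The lower bound builds on the van Trees method [13] and on Fisher information bounds under LDP [2]. An information budget shared among resolutions also appears in [18]. Here each user has a separate budget, which binds only at the resolutions that the ancestors have not reached. The little Grothendieck theorem converts this budget into an allocation.

Ancestor counts determine the rate up to an additive iterated logarithm. Write $n=\epsilon^2T$, and assume $n\ge16$ in the next two corollaries.

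**Corollary 1.** *Let $m^*$ be the least integer $m\ge1$ such that at least $T/m^2$ users satisfy $1+\epsilon^2|A_k|\ge4^{-m}n^{1/s}$. Over $\mathcal F_\beta$ and over $\mathcal F_{\rm Lip}$,*
$$c\,m^*\le\sqrt n\,\mathfrak M\le C(m^*+\log\log n).$$

Section 4 shows that both extremes occur. For chains the order is exact.

**Corollary 2.** *For $\kappa$ parallel chains of length $T/\kappa$, over $\mathcal F_\beta$ and over $\mathcal F_{\rm Lip}$,*
$$\mathfrak M\asymp\frac1{\sqrt n}\Big\{1+\log_+\frac{\kappa\wedge n}{n^{\beta/(1+\beta)}}\Big\}.$$

From now on $\epsilon$ is fixed, and constants may depend on it. With $r=\tanh(\epsilon/2)$, the asymptotic variance in [5] is

$$\sigma_F^2=\frac1{I_*f(\theta)^2},\qquad I_*=\frac{4r^2}{1-r^2(2\tau-1)^2}.$$

Call a sequence of schedules, indexed by $T$, *efficient* if some protocols and estimators satisfy $\sqrt T(\widehat\theta-\theta)/\sigma_F\Rightarrow\mathcal N(0,1)$ uniformly over the class. The proof below also shows that no smaller multiple of $\sigma_F^2$ is attainable on any schedule. See [23] for efficiency in parametric LDP models.

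**Theorem 2.** *A sequence of schedules is efficient over $\mathcal F_\beta$ if and only if there are allocations such that*
$$\#\{k\le T:R(A_k)>\gamma T^{-1/s}\}=o(T)\qquad\text{for every }\gamma>0.\tag{4}$$
*Parallel chains of equal length are efficient over $\mathcal F_\beta$ if and only if $\kappa=o(T^{\beta/(1+\beta)})$, and over $\mathcal F_{\rm Lip}$ if and only if $\kappa=o(\sqrt T)$.*

Thus almost every user must know the quantile to within $o(T^{-1/(2s)})$ before answering. At $\kappa\asymp\sqrt T$, the root-$T$ rate survives over $\mathcal F_{\rm Lip}$, but the efficient variance does not.

For time-uniform inference, suppose that the first $t$ users of a stream occupy $\kappa(t)$ parallel chains, each containing at most $C_0t/\kappa(t)$ of them. The dynamic scheme of [5] has this form. Put $u_t=\log\log(t+16)$ and

$$w_t^*=\Big\{1+\log_+\frac{\kappa(t)}{(t^\beta u_t)^{1/s}}\Big\}\sqrt{\frac{u_t}t}.$$

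**Theorem 3.** *Let $\alpha\in(0,1/4)$, and let $\mathcal F$ be $\mathcal F_\beta$ or $\mathcal F_{\rm Lip}$. There are a protocol and estimators $\widehat\theta_t(Z_{[t]})$ such that, with $w_t=Cw_t^*$,*
$$\inf_{F\in\mathcal F}\mathbb P_F\big(|\widehat\theta_t-\theta|\le w_t\text{ for all }t\ge1\big)\ge1-\alpha.\tag{5}$$
*Conversely, if (5) holds for some protocol, estimators and deterministic radii, then $\limsup_tw_t/w_t^*\ge c$. The constants may also depend on $\alpha$ and $C_0$.*

For Lipschitz densities, the LIL radius is therefore attainable if $\kappa(t)=O(\sqrt{t\log\log t})$. It is unattainable if $\kappa(t)/\sqrt{t\log\log t}\to\infty$. With polynomially more chains, even asymptotic validity at each fixed $F$ is impossible.

**Corollary 3.** *Suppose that $|A_k|=O(k^a)$ for some $a<1/2$. For every protocol and all estimators $\widehat\theta_t(Z_{[t]})$, there is an $F$ with a positive Lipschitz density such that*
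$$\limsup_{t\to\infty}\frac{\sqrt t\,|\widehat\theta_t-\theta|}{\log t}>0\qquad\mathbb P_F\text{-almost surely}.$$

An asymptotic confidence sequence in the sense of [24] is almost surely equivalent in radius to an exact one with the same center. Under this $F$ it therefore cannot have the LIL radius.

## 4 Examples

The table lists consequences of Theorems 1 and 2 for $\mathcal F_1$. In the grouped schedules, the groups have equal size, and a user sees the earlier rounds of the same group.

| Schedule | Order of $\sqrt T\,\mathfrak M$ | Efficient |
|---|---|---|
| $o(\sqrt T)$ chains | $1$ | yes |
| Two global rounds, the first with $\lceil T^{3/4}\rceil$ users | $1$ | yes |
| $\asymp\sqrt T$ chains | $1$ | no |
| $\asymp\sqrt T$ groups, three equal rounds each | $1$ | no |
| $\asymp\sqrt T$ groups, two equal rounds each | $\log\log T$ | no |
| $\asymp T^\gamma$ chains, $1/2<\gamma\le1$ | $\log T$ | no |

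Both grouped schedules have $m^*=O(1)$, so the recursion (1) captures more than Corollary 1. The number of rounds does not determine the rate either: two global rounds can beat chains of length $T^{0.49}$.

Level reports are needed beyond the threshold. Suppose that each message is a randomization of $\mathbf 1\{X_k\le q_k\}$, with $q_k$ a function of $Z_{A_k}$, as in [5]. With $\kappa$ equal chains, the worst-case error over $\mathcal F_{\rm Lip}$ is then at least

$$c\,T^{-1/2}(\kappa/\sqrt T)^{1/5}.\tag{6}$$

Algorithm 1 reduces this polynomial penalty to a logarithm.

## 5 Concluding remark

We have characterized the accuracy and the efficiency of private quantile estimation on every interaction graph. In particular, the $\sqrt T$ restriction on parallel chains is a property of the problem and not of SGD.

The results have limitations. The graph is fixed in advance, each user speaks once, and the class parameters are known. The constants in Theorems 1 and 3 are not optimized, and we report no experiments. At $\beta=1$, the exact characterizations for general graphs are proved for the Zygmund class, while the results for chains and Corollary 1 also hold for the Lipschitz class. Data-dependent graphs and multivariate targets are not treated.

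## A Proofs

By Whitney's theorem [9], (A2) implies that on any interval of length $h$, $F$ is within $Ch^s$ of a polynomial of degree less than $d$. Consequently, if $P$ interpolates $F$ at $d$ consecutive points of $h\mathbb Z$, then within distance $3h$ of these points,

$$|P-F|\le Ch^s,\qquad|P'-f|\le Ch^{s-1}.\tag{7}$$

For the second bound, apply Markov's polynomial inequality to the differences of the approximating polynomials at scales $h,h/2,\dots$, and sum. By (7), the densities in the class are uniformly bounded and equicontinuous, and $|D_l|\le C2^{-sl}$. With (A1) and monotonicity, this gives $|F(x)-\tau|\ge c_0|x-\theta|$ on $[0,1]$.

### A.1 Proof of Theorem 1(a)

We show by induction on $|S|$ that $\|\widehat\theta_S-\theta\|_2\le K\sqrt{R(S)}$, for a constant $K\ge1$ chosen below. The constants $c,C$ do not depend on $K$. Write $R=R(S)$ and $N=|\mathcal K|$. The case $R=1$ is trivial.

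Since $F=F_{\ell_k}+\sum_{l>\ell_k}D_l$, we have $\widehat F-F=M+W+\mathrm{bias}$, where

$$M=\frac1N\sum_{k\in\mathcal K}(\widehat G_k-F_{\ell_k}),\qquad W=\sum_{l>j\text{ active}}\omega_l(\widehat D_l-D_l),\qquad\mathrm{bias}=-\sum_{l>j\text{ inactive}}\omega_lD_l.$$

Here $\omega_l\in[0,1]$ is the deterministic fraction of $k\in\mathcal K$ with $\ell_k<l$.

*For the bias:* If $l_1$ is the first inactive level above $j$, then $|\mathrm{bias}|\le C2^{-sl_1}$. Moreover, $4^{-sl_1}\le2/(\epsilon^2P_S(l_1)+4^{sl_1})\le2R$.

*For $W$:* The third reports are independent across users, so $W(x)$ is a sum of independent centered terms. By (2), their variances sum to at most $C\sum_l(\epsilon^2P_S(l))^{-1}\le CR$, where $l$ runs over the active levels above $j$. Their fourth moments sum to at most $C\sum_l\epsilon^{-4}P_S(l)^{-3}\le CR^2$, because $P_S(l)\ge c$ at active levels. Thus $\mathbb EW(x)^4\le CR^2$.

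*For $M$:* Condition on the data and coins of the users before $k$. Then $\widehat G_k(x)-F_{\ell_k}(x)$ is centered and sub-Gaussian, with variance proxy $C\epsilon^{-2}(1+2^{\ell_k}|x-\widehat\theta_{A_k}|)$. Put

$$x=\theta+u\sqrt R,\qquad\Lambda=\frac1N\sum_{k\in\mathcal K}2^{\ell_k}|\widehat\theta_{A_k}-\theta|.$$

We have $2^{\ell_k}\le R(A_k)^{-1/2}\le R^{-1/2}$. Hence $\|\Lambda\|_2\le K$ by induction, and the total variance proxy $V$ of $M(x)$ is at most $CR(1+|u|+\Lambda)$. The exponential supermartingale gives $\mathbb P(|M(x)|\ge y,\ V\le v)\le2e^{-y^2/(2v)}$.

Call $u$ *bad* if $x\in[0,1]$ and $|\widehat F(x)-F(x)|\ge c_0|x-\theta|$. Since $\theta=\int_0^1\mathbf 1\{F<\tau\}$, the Lebesgue measure of the bad $u$ bounds $|\widehat\theta_S-\theta|/\sqrt R$. The three estimates above give a constant $u_0$ such that

$$\mathbb P(u\text{ is bad},\ \Lambda\le|u|^{3/2})\le2e^{-c|u|^{1/2}}+Cu^{-4},\qquad|u|\ge u_0.$$

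Let $\mathcal B$ be the set of bad $u$ with $|u|\ge\max(u_0,\Lambda^{2/3})$. Every measurable set satisfies $|\mathcal B|^2\le4\int_{\mathcal B}|u|\,du$, so $\mathbb E|\mathcal B|^2\le C$. Therefore

$$\|\widehat\theta_S-\theta\|_2/\sqrt R\le2u_0+2\|\Lambda^{2/3}\|_2+C\le C'+2K^{2/3}.$$

This is at most $K$ if $K$ is large enough. ∎

### A.2 The prior and two lemmas

Let $H$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\chi(y)=H(y+1)-H(y),\qquad\varphi(y)=H(y+2)-H(y-1).$$

The function $\chi$ is supported in $[-1,1]$, where $\varphi=1$, and $\varphi$ is supported in $[-2,2]$. Their integer translates sum to $1$ and $3$, respectively. Write $\chi_{lm}(x)=\chi(2^lx-m)$ and $\varphi_{lm}(x)=\varphi(2^lx-m)$. Choose $g_i\in C_c^\infty(\mathbb R)$ whose derivatives are dense among the $L^1$ functions with integral zero; these are needed only for Theorem 2. Consider

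$$F=F^\circ+\sum_{l\ge0}\sum_{m=0}^{2^l}\xi_{lm}\varphi_{lm}+\sum_{i\ge1}\zeta_ig_i,\qquad|\xi_{lm}|\le2\eta2^{-sl},\quad|\zeta_i|\le b_i.\tag{8}$$

Take $b_i>0$ with $b_i\|g_i\|_{C^d}\le\eta2^{-i}$ and $b_i|g_i'|\le2^{-i-2}f^\circ$. Level $l$ is supported in $[-2,3]$. It contributes at most $C\eta2^{-\beta l}$ to $f$, and at most $C\eta2^{-sl}\min\{1,(2^lh)^d\}$ to $\Delta_h^dF$. The latter bounds sum to $C\eta h^s$.

We can therefore fix $\eta$ so small that every $F$ in (8) has $f\ge f^\circ/2$ and $\theta\in(0,1)$, and lies in $\mathcal F_\beta$. When the class is $\mathcal F_{\rm Lip}$, membership holds under the further condition $\sum_l4^l\max_m|\xi_{lm}|\le2\eta$.

Given amplitudes $a_0=\eta$ and $0\le a_l\le\eta2^{-sl}$, let $\xi_{lm}/a_l$ and $\zeta_i/b_i$ be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. Levels with $a_l=0$ are omitted. The prior $\Pi$ has $a_l=\eta2^{-sl}$. The constants in both lemmas below are the same for all amplitudes. In the lower-bound arguments, $\mathbb E$ and $\mathbb P$ include the prior.

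Fix a protocol. Let $q_k(z\mid x)\in[e^{-\epsilon},e^\epsilon]$ be a jointly measurable density of $Q_k(\cdot\mid x,Z_{A_k})$ with respect to $\nu_k=Q_k(\cdot\mid0,Z_{A_k})$. For $v$ with $v'\in L^1$ and $\int v'=0$, define the conditional Fisher information

$$I_k(v)=\int\frac{\{\int q_k(z\mid x)v'(x)\,dx\}^2}{\int q_k(z\mid x)f(x)\,dx}\,\nu_k(dz).$$

Then $I_k^{1/2}$ is a seminorm. Replacing $q_k$ by $q_k-1$ in the numerator shows that $I_k(v)\le C\epsilon^2\|v'\|_1^2$.

Let $\mathcal V$ be a $C^1$ vector field in finitely many coordinates of (8), and let $\varrho$ be the prior density of those coordinates. Let $\Phi(t,z)$ be bounded, with a bounded continuous derivative in $t$. For closed $S$,

$$\big(\mathbb E[\partial_t\Phi(\theta,Z_S)\,\mathcal V\theta]\big)^2\le\mathbb E\Phi^2\cdot\Big\{\sum_{k\in S}\mathbb EI_k(\mathcal VF)+\mathbb E(\mathcal V\log\varrho+\operatorname{div}\mathcal V)^2\Big\}.\tag{9}$$

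Indeed, $Z_S$ has likelihood $\mathcal L=\prod_{k\in S}\int q_kf$, and $\varrho$ vanishes on the boundary of its support. Integration by parts gives
$$\mathbb E\,\mathcal V\Phi=-\mathbb E[\Phi\,(\mathcal V\log\mathcal L+\mathcal V\log\varrho+\operatorname{div}\mathcal V)].$$
Given the coordinates, $\mathcal V\log\mathcal L$ is a sum of martingale differences with conditional variances $I_k(\mathcal VF)$. It is therefore orthogonal to the other two terms, and Cauchy–Schwarz gives (9).

Define $v_l(t,x)=\sum_{m\in\mathbb Z}\chi_{lm}(t)\varphi_{lm}(x)$, and abbreviate $v_l=v_l(\theta,\cdot)$. This function increases from $0$ to $v_l(\theta)=1$ and then decreases to $0$. It vanishes for $|x-\theta|\ge3\cdot2^{-l}$. For a finitely supported sequence $\mathbf c=(c_l)$, let $v_{\mathbf c}=\sum_lc_lv_l$. With the convention $0/0=0$, put

$$\mathcal J(S)^2=\inf_{\mathbf c:\,\sum_lc_l=1}\Big\{\sum_{k\in S}\mathbb EI_k(v_{\mathbf c})+\Big(\sum_l\frac{|c_l|}{a_l}\Big)^2\Big\}.$$

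Using level $0$ alone gives

$$\mathcal J(S)^2\le C(1+\epsilon^2|S|).\tag{10}$$

**Lemma 1.** *We have $|\mathbb E[\partial_t\Phi(\theta,Z_S)/f(\theta)]|\le C\|\Phi\|_\infty\mathcal J(S)$. In particular, every estimator $\widetilde\theta(Z_S)$ satisfies $\mathbb P(|\widetilde\theta-\theta|\le w)\le Cw\mathcal J(S)$.*

*Proof.* Let $\mathcal V_l=\sum_m\chi_{lm}(\theta)\,\partial/\partial\xi_{lm}$. The implicit function theorem gives $\partial\theta/\partial\xi_{lm}=-\varphi_{lm}(\theta)/f(\theta)$. Since $\varphi_{lm}=1$ on the support of $\chi_{lm}$,

$$\mathcal V_lF=v_l,\qquad\mathcal V_l\theta=-\frac1{f(\theta)},\qquad\operatorname{div}\mathcal V_l=-\frac{\sum_m\chi_{lm}'(\theta)}{f(\theta)}=0.$$

Let $S_{lm}$ be the prior score of $\xi_{lm}$, so that $\mathbb ES_{lm}^2=\pi^2/a_l^2$. By Jensen's inequality,
$$(\mathcal V_l\log\varrho)^2\le\sum_m\mathbf 1\{|2^l\theta-m|\le2\}S_{lm}^2.$$
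The event in the $m$-th term is determined by the values of $F$ at $(m\pm2)2^{-l}$, where $\varphi_{lm}$ vanishes. It is thus independent of $\xi_{lm}$. At most five of these events occur together, so

$$\|\mathcal V_l\log\varrho\|_2\le\sqrt5\,\pi/a_l.\tag{11}$$

Applying (9) to $\sum_lc_l\mathcal V_l$ proves the first claim. For the second, take $\Phi=w\arctan\{(t-\widetilde\theta)/w\}$ and use that $f$ is bounded. ∎

**Lemma 2.** *For every user $k$ and integer $\ell\ge0$, there are $p_l\ge0$ with $\sum_{l>\ell}p_l\le1$ such that, for all $\mathbf c$ supported on levels $l>\ell$,*
$$\mathbb EI_k(v_{\mathbf c})\le C\epsilon^2\{1+2^{-\ell}\mathcal J(A_k)\}\sum_lp_lc_l^2.$$

*Proof.* Let $\mathcal T_l$ be the operator on $L^2(\mathbb R)$ with kernel $\partial_xv_l(t,x)$. This kernel is bounded by $C2^l$, has gradient bounded by $C4^l$, and vanishes for $|t-x|>3\cdot2^{-l}$. It integrates to zero in $x$. It also integrates to zero in $t$, because $\sum_m\varphi_{lm}'=0$.

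For $l\le l'$, these cancellations bound the kernels of $\mathcal T_l\mathcal T_{l'}^*$ and $\mathcal T_l^*\mathcal T_{l'}$ by $C4^l2^{-l'}$. Both kernels are supported within $6\cdot2^{-l}$ of the diagonal, so Schur's test bounds both operator norms by $C2^{l-l'}$. The Cotlar–Stein lemma [22, Chapter VII] states that finite sums of operators with this geometric almost-orthogonality are uniformly bounded. Hence
$$\Big\|\sum_lc_l\mathcal T_l\Big\|_{L^2\to L^2}\le C\|\mathbf c\|_\infty.$$

Put $\psi_z=(q_k(z\mid\cdot)-1)/(e^\epsilon-1)$, so that $|\psi_z|\le1$, and let

$$G(t)=\int\Big\{\sum_lc_l\mathcal T_l\psi_z(t)\Big\}^2\nu_k(dz).$$

The function $G$ is continuous and bounded, and is determined by $Z_{A_k}$. Also $I_k(v_{\mathbf c})\le C\epsilon^2G(\theta)$.

Let $h=2^{-\ell}$. On $[t,t+h]$, the functions $\mathcal T_l\psi_z$ with $l>\ell$ involve $\psi_z$ only on an interval of length $7h$. The operator bound therefore gives
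$$\bar G(t):=\frac1h\int_t^{t+h}G\le C\|\mathbf c\|_\infty^2.$$
The function $\Phi(t)=-\int_0^h(1-y/h)G(t+y)\,dy$ satisfies $\Phi'=G-\bar G$ and $|\Phi|\le h\bar G$. Lemma 1 with $S=A_k$ now yields

$$\mathbb EI_k(v_{\mathbf c})\le C\epsilon^2\{1+h\mathcal J(A_k)\}\|\mathbf c\|_\infty^2.$$

The left side is a nonnegative quadratic form in $\mathbf c$. The little Grothendieck theorem [21, Section 5] states that such a form on $\mathbb R^M$, if bounded by $B\|\mathbf c\|_\infty^2$, is bounded by $(\pi/2)B\sum_lp_lc_l^2$ for some probability vector $p$. Apply it to the levels in $(\ell,\ell+M]$, and take a coordinatewise subsequential limit as $M\to\infty$. ∎

### A.3 Proof of Theorem 1(b)

Use the prior $\Pi$. By Lemma 1, it suffices to construct an allocation with $\mathcal J(S)\le K/\sqrt{R(S)}$ for all closed $S$. We construct it one user at a time. Again $K\ge1$ is chosen at the end, and $C$ does not depend on it.

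Suppose that the bound holds for closed subsets of $[k-1]$. Since $2^{-\ell_k}<2\sqrt{R(A_k)}$, we have $2^{-\ell_k}\mathcal J(A_k)\le2K$. Take $p_{kl}$ from Lemma 2 with $\ell=\ell_k$, and put $p_{kl}=0$ for $l\le\ell_k$. Splitting $\mathbf c$ at $\ell_k$ and using $\|v_l'\|_1=2$ gives

$$\mathbb EI_k(v_{\mathbf c})\le C\epsilon^2\Big\{\Big(\sum_{l\le\ell_k}|c_l|\Big)^2+K\sum_lp_{kl}c_l^2\Big\}.\tag{12}$$

The same inequality holds for all earlier users.

Now let $S\subset[k]$ be closed and nonempty. Write $R=R(S)$, $\rho_l=1/(\epsilon^2P_S(l)+4^{sl})$ and $t_j=\sum_{l>j}\rho_l$. For any $j\ge0$, choose $j'$ with $t':=\sum_{j<l\le j'}\rho_l\ge t_j/2$, and take $c_l=\rho_l/t'$ on $(j,j']$. Then

$$\epsilon^2\sum_lP_S(l)c_l^2\le\frac1{t'},\qquad\sum_l\frac{c_l}{a_l}\le\frac C{t'}\sum_l\min(t'2^{sl},2^{-sl})\le\frac C{\sqrt{t'}}.$$

The first term of (12) vanishes for users with $\ell_k\le j$. Summing (12) over $S$ gives

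$$\mathcal J(S)^2\le C\{\epsilon^2N_S(j+1)+K/t_j\}.\tag{13}$$

There are two cases.

* If $t_0<R/2$, then (1) forces $\epsilon^2|S|\le2/R$, and (10) gives $\mathcal J(S)^2\le C/R$.
* Otherwise, let $j$ be the largest index with $t_j\ge R/2$. Then (1) at $j+1$ forces $\epsilon^2N_S(j+1)\le2/R$, and (13) gives $\mathcal J(S)^2\le CK/R$.

In both cases $\mathcal J(S)^2\le K^2/R$ once $K\ge C$. This closes the induction. ∎

### A.4 Proofs of the corollaries and examples

Let $l_*=\lceil\log_2n/(2s)\rceil$. In the upper bounds, we reserve half of each allocation so that $p_{kl}\ge1/\{2l(l+1)\}$. For any closed $A$ with $y=\epsilon^2|A|$, taking $j=0$ in (1) then gives

$$R(A)\le C\log^3(2+y)/(1+y).\tag{14}$$

If $j<l_*$ and the other half is spread uniformly over $(j,l_*]$, or if $j\ge l_*$, then

$$R([T])\le\frac1{\epsilon^2N_{[T]}(j)}+\frac{C+2(l_*-j)_+^2}n.\tag{15}$$

**Proof of Corollary 1.** By (14), at least $T/m^{*2}$ users have $\ell_k\ge l_*-m^*-C\log\log n$. The upper bound follows from (15).

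For the lower bound, (10) and Lemma 1 suffice when $m^*=1$. Otherwise put $m=m^*-1$. The condition defining $m^*$ fails at $m$, so $4^{-m}n^{1/s}>1$. Let $\ell=\lceil\log_2(2^{-m}n^{1/(2s)})\rceil$. By (10), all but at most $T/m^2$ users have $\mathcal J(A_k)\le C2^\ell$.

Let $\mathbf c$ be uniform on the first $m'=\lceil m/2\rceil$ levels above $\ell$. Apply Lemma 2 to those users, and $I_k(v_{\mathbf c})\le C\epsilon^2$ to the rest. This gives $\sum_k\mathbb EI_k(v_{\mathbf c})\le Cn/m^2$.

For $\mathcal F_\beta$, use $\Pi$. For $\mathcal F_{\rm Lip}$, use $a_l=\eta4^{-l}/m'$ on these levels and $a_l=0$ on the other levels $l\ge1$. In both cases
$$\sum_lc_l/a_l\le C2^{s(\ell+m')}\le C\sqrt n\,2^{-sm/2}.$$
Thus $\mathcal J([T])\le C\sqrt n/m^*$, and Lemma 1 applies. ∎

**Proof of Corollary 2.** The lower bound follows from Corollary 1, because
$$4^{m^*}\ge\frac{n^{1/s}}{1+n/\kappa}\asymp\frac{\kappa\wedge n}{n^{\beta/s}}.$$

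For the upper bound, let $A$ be an initial segment of a chain, with $y=\epsilon^2|A|$ large. By (14), the users in its later half have $\ell_k\ge j$ for some $j$ with $4^{-j}\le C\log^3y/y$. Since $s>1$,
$$R(A)\le2/y+C4^{-sj}\le C/y.$$
Hence $R(A_k)\le C/(1+\epsilon^2|A_k|)$ for all $k$. So half of all users have $\ell_k\ge j$ for some $j\ge0$ with $4^j\ge c(1+n/\kappa)$. Apply (15). ∎

**Proof of Corollary 3.** Choose $\beta>1$ with $a<1/s$, and any nondegenerate class $\mathcal F_\beta$. Draws from $\Pi$ then have positive Lipschitz densities. For the first $t$ users, $m^*\ge c\log t$ when $t$ is large. The proof of Corollary 1 and Lemma 1 give
$$\mathbb P\big(\sqrt t\,|\widehat\theta_t-\theta|\le\delta\log t\big)\le C\delta$$
for all $\delta>0$ and all large $t$. By Fatou's lemma, $\mathbb P(\sqrt t\,|\widehat\theta_t-\theta|/\log t\to0)=0$. By Fubini's theorem, the claim holds for $\Pi$-almost every $F$. ∎

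**Verification of Section 4.** The rows on chains follow from Corollary 2 and Theorem 2. For two global rounds, (14) implies (4), and (15) gives the rate. The grouped schedules violate (4), because a fixed fraction of the users has no ancestors.

With three rounds per group, the argument for Corollary 2 gives $R(A_k)\le C/\sqrt T$ in the last round. Hence $R([T])\le C/T$.

With two rounds per group, Corollary 1 gives the upper bound. For any allocation and $j<j'$, Cauchy–Schwarz gives
$$t_j\ge\frac{(j'-j)^2}{\epsilon^2|S|+2\cdot4^{sj'}}.$$
A first round $A$ has $N_A(1)=0$. Taking $4^{sj'}\asymp|A|$ shows that $R(A)\ge c\log^2T/\sqrt T$. Thus every user has $\ell_k\le l_*-\log_2\log T+C$. Taking $S=[T]$ and $j'=l_*$ then gives $R([T])\ge c(\log\log T)^2/T$.

For (6), a threshold message at $q_k$ has $I_k(v_l)\le C\mathbf 1\{|q_k-\theta|\le3\cdot2^{-l}\}$. Lemma 1 and (10) give $\mathbb EI_k(v_l)\le C2^{-l}\sqrt{T/\kappa}$. Use only levels $0$ and $l$ in the prior, with $a_l=\eta4^{-l}$. Then
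$$\mathcal J([T])^2\le C\big(2^{-l}T\sqrt{T/\kappa}+16^l\big).$$
Choose $2^{5l}\asymp T\sqrt{T/\kappa}$ and apply Lemma 1. ∎

### A.5 Proof of Theorem 2

**Sufficiency.** We use a one-step correction, a classical device that is also used for private quantiles in [19]. Stochastic orders below hold along any sequence of distributions in the class.

Put $h=2^{-l_*}\asymp T^{-1/(2s)}$. By (4), there is a set $\mathcal K$ of $T-o(T)$ users on which $R(A_k)=o(h^2)$ uniformly. In particular, (1) with $j=l_*$ gives $R([T])\le C/T$.

Fix $\vartheta\in(0,1)$, and mark users publicly and independently with probability $\vartheta$. A marked user sends the three reports of Algorithm 1 and an additional level-$l_*$ report, each with budget $\epsilon/4$. In the estimators of Algorithm 1, multiply each debiased report by $\mathbf 1\{\text{marked}\}/\vartheta$. This preserves conditional means and changes the sub-Gaussian bounds by a factor depending only on $\vartheta$. So Theorem 1(a) holds with a constant $C_\vartheta$. Writing $\widehat\theta_k=\widehat\theta_{A_k}$ and $\widetilde\theta=\widehat\theta_{[T]}$, we obtain

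$$\widetilde\theta-\theta=O_p(T^{-1/2})=o_p(h),\qquad\sum_{k\in\mathcal K}|\widehat\theta_k-\theta|=o_p(Th).\tag{16}$$

An unmarked user sends one threshold report at $\widehat\theta_k$ with the full budget $\epsilon$. Its debiased value is $Y_k=F(\widehat\theta_k)+e_k$, where $e_k$ is bounded and conditionally centered, with conditional variance $\{1-r^2(2F(\widehat\theta_k)-1)^2\}/(4r^2)$.

The derivative of the polynomial interpolating $F$ at $(\lfloor\widetilde\theta/h\rfloor+i)h$, $0\le i<d$, is linear in $d-1$ cell probabilities. Let $\widehat f$ be its estimate from the additional reports. With probability tending to one, these cells belong to a deterministic collection of bounded size. Each cell probability is estimated with error $O_p(T^{-1/2})$. By (7),

$$\sup_{|x-\theta|\le h}|\widehat f(x)-f(x)|=O_p(T^{-1/2}/h)=o_p(1).\tag{17}$$

Let $\omega:\mathbb R\to[0,1]$ be smooth and supported in $[-1/2,1/2]$, with $\omega(0)=1$. Put $w_k(t)=\mathbf 1\{k\in\mathcal K,\ k\text{ unmarked}\}\,\omega((\widehat\theta_k-t)/h)$, and define

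$$\widetilde F=\frac{\sum_kw_k(\widetilde\theta)\big\{Y_k-\int_{\widetilde\theta}^{\widehat\theta_k}\widehat f\big\}}{\sum_kw_k(\widetilde\theta)},\qquad\widehat\theta=\widetilde\theta-\frac{\widetilde F-\tau}{\widehat f(\widetilde\theta)}.$$

Set $\widehat\theta=\widetilde\theta$ if a denominator vanishes. By (16), $\sum_kw_k(\widetilde\theta)=(1-\vartheta)T+o_p(T)$. By (16) and (17), replacing $\widehat f$ by $f$ changes $\widetilde F$ by $o_p(T^{-1/2})$.

For deterministic $t$, the martingale $\sum_kw_k'(t)e_k$ has variance at most $CT/h^2$. Integrating in $t$ gives
$$\mathbb E\sup_{|t-\theta|\le\delta h}\Big|\sum_k\{w_k(t)-w_k(\theta)\}e_k\Big|\le C\delta\sqrt T.$$
Since $\widetilde\theta-\theta=o_p(h)$, it follows that

$$\widetilde F-F(\widetilde\theta)=\frac{\sum_kw_k(\theta)e_k}{(1-\vartheta)T}+o_p(T^{-1/2}).$$

By (16), (17) and the equicontinuity of $f$,
$$\widehat\theta-\theta=-\{\widetilde F-F(\widetilde\theta)\}/f(\theta)+o_p(T^{-1/2}).$$
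The predictable variance of $\sum_kw_k(\theta)e_k$ is $(1-\vartheta)T/I_*+o_p(T)$. The martingale central limit theorem gives $\sqrt T(\widehat\theta-\theta)/\sigma_F\Rightarrow\mathcal N(0,1/(1-\vartheta))$, uniformly over the class. Letting $\vartheta\to0$ sufficiently slowly with $T$ proves efficiency.

**Necessity.** Let $v_*=\min\{F/\tau,(1-F)/(1-\tau)\}$. Mixing a small bump into this direction cannot raise the information above $I_*$, even for a user who knows $\theta$. The proof is an extreme-point argument in the spirit of [17].

**Lemma 3.** *For $0\le\rho\le e^{-\epsilon}$, we have $I_k((1-\rho)v_*+\rho v_l)\le I_*$.*

*Proof.* Put $\lambda=e^\epsilon-1$, so that $I_*=\lambda^2/\{(1+\lambda\tau)(1+\lambda(1-\tau))\}$. Define $\alpha_1,\alpha_2$ by
$$e^\epsilon\alpha_1+\alpha_2=\frac{\lambda^2}{1+\lambda\tau},\qquad\alpha_1+e^\epsilon\alpha_2=\frac{\lambda^2}{1+\lambda(1-\tau)}.$$
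Adding these equations gives $\alpha_1+\alpha_2=I_*$.

Fix $z$. Let $y_1$ and $y_2$ be the means of $q_k(z\mid X)$ given $X\le\theta$ and $X>\theta$, and let $y_3=\int q_kv_l'$. We claim that

$$\frac{\{(1-\rho)(y_1-y_2)+\rho y_3\}^2}{\tau y_1+(1-\tau)y_2}\le\alpha_1y_1+\alpha_2y_2.$$

By homogeneity and the privacy constraint, for almost every $z$ we may assume that $1\le q_k(z\mid\cdot)\le e^\epsilon$ almost everywhere. Then $y_1,y_2\in[1,e^\epsilon]$. Also $|y_3|\le\lambda$, since $v_l'$ is a difference of two probability densities.

The left side is convex, so it suffices to check the vertices of this box. At vertices with $y_1\ne y_2$, the numerator is at most $\lambda^2$, and the definition of $\alpha_1,\alpha_2$ applies. At vertices with $y_1=y_2$, use $\rho^2\lambda^2\le I_*$. This proves the claim. Integrating over $z$ proves the lemma, because $\int y_1\,d\nu_k=\int y_2\,d\nu_k=1$. ∎

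Suppose that efficient protocols and estimators exist, but that no allocations satisfy (4). Apply Section A.3 to these protocols. For some $\gamma>0$ and along a subsequence, there is a set $\mathcal U$ of at least $\gamma T$ users with $R(A_k)>\gamma T^{-1/s}$. Hence

$$\mathcal J(A_k)\le C_\gamma T^{1/(2s)},\qquad k\in\mathcal U.\tag{18}$$

Lemma 2 gives $\sum_{l>l_*}\mathbb EI_k(v_l)\le C_\gamma$ on $\mathcal U$. Put $\mu=\mathbb Ef(\theta)^{-2}$, which is bounded above and below. For a sufficiently large constant $M=M_\gamma$, some level $l\in(l_*,l_*+M]$ satisfies
$$\frac1{|\mathcal U|}\sum_{k\in\mathcal U}\mathbb E\frac{I_k(v_l)}{f(\theta)^2}\le\frac{\mu I_*}4.$$

Let $v=(1-\rho)v_*+\rho v_l$. On $\mathcal U$, Minkowski's inequality and $I_k(v_*)\le I_*$ bound the average of $\mathbb E[I_k(v)/f(\theta)^2]$ by $(1-\rho/2)^2\mu I_*$. Using Lemma 3 for the other users,

$$\sum_{k\le T}\mathbb E\frac{I_k(v)}{f(\theta)^2}\le T\mu I_*(1-\gamma\rho/2).\tag{19}$$

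Both $1/f(\theta)$ and $v_*'\in L^1$ are continuous on the compact product of intervals in (8). Fix $\delta>0$. A partition of unity and the Stone–Weierstrass theorem give polynomials $\varpi,\omega_1,\dots,\omega_N$ in finitely many coordinates, not depending on $T$, such that
$$|\varpi-1/f(\theta)|\le\delta,\qquad\Big\|\sum_i\omega_ig_i'-v_*'\Big\|_1\le\delta.$$
Consider the field
$$\mathcal V=\varpi\Big\{(1-\rho)\sum_i\omega_i\frac\partial{\partial\zeta_i}+\rho\mathcal V_l\Big\}.$$
It satisfies $\|(\mathcal VF)'-v'/f(\theta)\|_1=O(\delta)$ and $\mathcal V\theta=-f(\theta)^{-2}+O(\delta)$. By (11) and $\operatorname{div}\mathcal V_l=0$,
$$\|\mathcal V\log\varrho+\operatorname{div}\mathcal V\|_2\le C\rho/a_l+C_\delta\le C_\gamma\rho\sqrt T+C_\delta.$$

In (9), take $\Phi=\psi(\sqrt T(t-\widehat\theta))$. Here $\psi$ is smooth and bounded, with $\psi(0)=0$, $0\le\psi'\le1$, and $\psi'=1$ on an interval around zero that is large enough in terms of $\delta$. Efficiency gives, uniformly in $F$,
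$$\mathbb E[\psi^2\mid F]\le\sigma_F^2+o(1),\qquad\mathbb E[\psi'\mid F]\ge1-\delta-o(1).$$
Dividing (9) by $T$ and using (19), we obtain

$$\mu^2\le\mu^2(1-\gamma\rho/2)+C_\gamma\rho^2+O(\delta)+o(1).$$

This is false if $\rho$ is small, then $\delta$ is small, and then $T$ is large. Hence (4) is necessary. With $\rho=0$, the same calculation excludes any asymptotic variance $c\sigma_F^2$ with $c<1$, on every schedule.

**Chains.** The proof of Corollary 2 gives an allocation with $R(A_k)\le C/(1+|A_k|)$. So (4) holds when $\kappa=o(T^{\beta/s})$, and sufficiency follows for both classes.

Otherwise $T/\kappa\le CT^{1/s}$ along a subsequence. Then (10) gives (18) for every user and every choice of amplitudes. For $\mathcal F_\beta$, the argument above applies unchanged. For $\mathcal F_{\rm Lip}$, apply it with $a_l=\eta4^{-l}/M$ on $(l_*,l_*+M]$ and $a_l=0$ on the other levels $l\ge1$. The choice of $M$ does not depend on the amplitudes, so only the constant multiplying $\rho^2$ changes. ∎

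### A.6 Proof of Theorem 3

**Upper bound.** For $i\ge0$, consider the block of $B=2^i$ users $B\le k<2B$. Put
$$\kappa=\kappa(2B-1),\qquad g=\big\lceil8\log\{(i+1)(i+2)/\alpha\}\big\rceil\asymp u_B.$$
Finitely many initial blocks can be ignored, by reporting $1/2$ with radius at least one. So assume that $B/g$ is large.

Cut the chains within the block into pieces of length $D=\max\{1,\lfloor B/(2\max(\kappa,g))\rfloor\}$. This discards at most $\kappa(D-1)\le B/2$ users. Form $g$ disjoint groups, each with $\lfloor B/(2Dg)\rfloor\ge1$ pieces and hence with $T'\asymp B/g$ users. Run the protocol of Corollary 2 independently in each group.

Since $D\ge B/(4\max(\kappa,g))$, the root mean squared error in each group is at most
$$C\{1+\log_+(T'^{1/s}/D)\}/\sqrt{T'}\le Cw_t^*\qquad\text{for }2B-1\le t<4B-1.$$
At these times, report the median of the $g$ estimates. By Chebyshev's and Hoeffding's inequalities, its error exceeds twice the left side with probability at most $e^{-g/8}\le\alpha/\{(i+1)(i+2)\}$. Summing over $i$ gives (5).

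**Lower bound.** We combine Lemma 2 with a stopping-time argument going back to Farrell [12]. Suppose that (5) holds and that $w_t\le\delta w_t^*$ for all large $t$, where $\delta$ is a small constant. Use the prior with $a_l=0$ for all $l\ge1$.

For large $i$, let $t=t_i=\lceil e^{i^2}\rceil$, and put
$$m=w_t^*\sqrt{t/u_t},\qquad\ell=\big\lceil\tfrac12\log_2(t/\kappa(t))\big\rceil,\qquad\ell'=\big\lfloor\log_2(t/u_t)/(2s)\big\rfloor.$$
If $\ell'>\ell$, then $\ell'-\ell\asymp m$, and we let $\mathbf c$ be uniform on $(\ell,\ell']$. Otherwise $m\asymp1$, and we put $\mathbf c$ on level $0$. Define
$$F^{(i)}=F-3\bar f\,\delta w_t^*\,v_{\mathbf c},$$
where $\bar f$ bounds all densities in the class.

In the first case the added coefficients are at most $C\delta2^{-s\ell'}$, and in the second they tend to zero. So $F^{(i)}$ has the form (8) and belongs to the class when $\delta$ is small. Since $F^{(i)}(\theta)=\tau-3\bar f\delta w_t^*$, its quantile is at least $\theta+3\delta w_t^*$.

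Let $\mathbb P_i$ be the joint law when $F$ is drawn from the prior and the data are drawn from $F^{(i)}$. Given $F$ and the past, the $\chi^2$-divergence between the laws of the $k$-th message under $\mathbb P_i$ and $\mathbb P$ equals $(3\bar f\delta w_t^*)^2I_k(v_{\mathbf c})$.

We claim that $\mathbb E_iI_k(v_{\mathbf c})\le C/m^2$ for $k\le t$. This is immediate if $\ell'\le\ell$. Otherwise $|A_k|\le C4^\ell\le Ct^{1/s}$, and Lemma 2 with (10) gives the bound under $\mathbb P$. The variable $I_k(v_{\mathbf c})$ is a bounded function of $(F,Z_{A_k})$. By Pinsker's inequality, passing to $\mathbb P_i$ changes its mean by at most $Cw_t^*|A_k|^{1/2}$. This is $o(m^{-2})$, because $s>1$ and $m\le C\log t$. The claim follows.

By the chain rule, the Kullback–Leibler divergence of $\mathbb P_i$ from $\mathbb P$ up to time $t_i$ satisfies, for small $\delta$,
$$\mathrm{KL}_i\le C\delta^2u_{t_i}\le\tfrac12\log i.$$
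The divergence up to time $t_{i-1}$ is at most $Ct_{i-1}(w_{t_i}^*)^2$, which tends to zero.

Let $N$ be the first time $t$ at which $|\widehat\theta_t-\theta|>w_t$, where $\theta$ is the quantile of $F$. By (5), $\mathbb P(N<\infty)\le\alpha$, so $\mathbb P_i(N\le t_{i-1})\le\alpha+o(1)$. Applying (5) to $F^{(i)}$ gives $\mathbb P_i(N\le t_i)\ge1-\alpha$. Hence $E_i=\{t_{i-1}<N\le t_i\}$ satisfies $\mathbb P_i(E_i)\ge1/2$ for large $i$.

The data processing inequality gives $\mathrm{KL}_i\ge\frac12\log\{1/\mathbb P(E_i)\}-\log2$. Therefore $\mathbb P(E_i)\ge1/(4i)$ for all large $i$. The events $E_i$ are disjoint, so this is a contradiction. ∎
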